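\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Hs}{\widetilde{H}^{s}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A sharp uniqueness threshold for bilinear optimal control\\
with the fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tracking problem for $(-\Delta)^sy+uy=f$ on a bounded open set in
$\R^d$, $d\ge2$, with control bounds $0<a\le u\le b$ and Tikhonov parameter
$\lambda$. For every bounded nonzero source $f\ge0$ we find a threshold
$\lambda^*\in(0,\infty]$. If $\lambda\le\lambda^*$, every desired state admits
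exactly one stationary point. If $\lambda>\lambda^*$, some polynomial desired
state admits two global minimizers. For constant $f$ and large $b$, the
threshold is comparable to $f^2b^{-4}$, with constants depending only on $d$
and $s$. In that case, once $\lambda$ exceeds a fixed multiple of $\lambda^*$,
the number of local minimizers can be exponential in $b^{d/2s}$. For
$\lambda<\lambda^*$, bounded desired states and Lipschitz polytopes, the
weighted residual estimator bounds the distance to the global solution on every
bisection mesh, and the adaptive algorithm converges to that solution. No
second order condition and no maximum norm bound for discrete states is assumed.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d\ge2$, be a nonempty bounded open set, and let
$s\in(0,1)$, $\lambda>0$ and $0<a<b$. This paper concerns the number of
solutions of the problem
\begin{equation}\label{object}
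\min_{u\in U_{ad}}\ j(u):=\frac12\|y-y_d\|^2_{L^2(\Omega)}
+\frac\lambda2\|u\|^2_{L^2(\Omega)}
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^sy+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ in }\R^d\setminus\Omega,
\end{equation}
where $U_{ad}=\{u\in L^\infty(\Omega):a\le u\le b\}$, $f\in L^\infty(\Omega)$
and $y_d\in L^2(\Omega)$.

The state depends nonlinearly on the control, and the numerical analysis of such
problems is therefore local. For $s=1$, a priori and a posteriori estimates near
a solution satisfying a second order sufficient condition are given in
\cite{KV,FO}. Bersetche, Fuica, Ot\'arola and Quero \cite{BFOQ} derived
optimality conditions and a priori estimates for \eqref{object}--\eqref{state}.
Wang, Wang and Zhou \cite{WWZ} proposed a residual estimator and an adaptive
algorithm. Their reliability proof uses a second order condition and a uniform
$L^\infty$ bound for the discrete states, and they name the lack of uniqueness
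as a difficulty of the model. In both of their experiments, however, the source
has one sign. We ask whether uniqueness can fail for such a source, and for
which parameters.

Related questions have been studied for other equations. Pighin \cite{Pi}
constructed semilinear problems with two global minimizers, and \cite{ADH}
certifies global optimality when the adjoint state is small. Christof and
Hafemeyer \cite{CH} used Chebyshev sets to show that a weakly continuous
non-affine control-to-state map causes nonuniqueness if both the desired state
and a desired control may be chosen. That argument does not decide the case of a
fixed desired control. Indeed, \cite{CW} gives an obstacle control problem that
is uniquely solvable for every desired state. For
\eqref{object}--\eqref{state} with a fixed bounded $y_d$, the projection formula
forces $u\equiv a$ when $\lambda$ is large. This suggests that regularization
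promotes uniqueness.

We show that uniformly in $y_d$ the opposite is true. Let $f\ge0$ and
$f\not\equiv0$. The case $f\le0$ follows by changing signs.
\begin{enumerate}
\item There is $\lambda^*\in(0,\infty]$ such that the solution is unique for
every $y_d$ if and only if $\lambda\le\lambda^*$. In that range there are no
other stationary points (Theorem \ref{threshold}). Some sign hypothesis is
necessary (Theorem \ref{sign}).
\item Suppose that $0<m\le f\le\kappa m$ and that $b$ is large in terms of $a$,
$d$, $s$, $\kappa$ and the inradius of $\Omega$. Then $\lambda^*$ is comparable
to $m^2b^{-4}$, with constants depending only on $d,s,\kappa$. For each
$\lambda$ beyond a fixed multiple of this value, one bounded desired state has
at least $2^n$ local minimizers and another has at least $n+1$ global ones. Here
$n$ is of order $|\Omega|b^{d/2s}$ as $b\to\infty$ (Theorem \ref{many}).
\item Suppose that $\Omega$ is a Lipschitz polytope, $y_d$ is bounded and
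$\lambda<\lambda^*$. Then the estimator of \cite{WWZ} bounds the distance to the
global solution on every bisection mesh, and the adaptive algorithm converges to
that solution (Theorems \ref{reliability} and \ref{convergence}).
\end{enumerate}

The starting point is that positive states form a convex set, on which the
tracking term is convex. For finite dimensional design problems, the convexity
obtained by fixing the signs of the state appears in \cite{AVB}. The Tikhonov
term need not be convex in the state. Its curvature involves the variation of
the state divided by the state, which degenerates at $\partial\Omega$. We
control this quotient by an interpolation inequality that requires no boundary
regularity (Theorem \ref{key}). Its proof adapts the approximate factorization
of Bogdan, Kulczycki and Kwa\'snicki \cite{BKK}.

Section 2 fixes the notation and collects standard tools. Section 3 proves the
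interpolation inequality. Section 4 treats the threshold and the multiplicity of
solutions, and Section 5 contains the consequences for adaptive finite elements.

\section{Preliminaries}
\subsection{Sobolev spaces}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on
$d$ and $s$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner
product and norm, and extend functions on $\Omega$ by zero. Let $A=(-\Delta)^s$,
with kernel $\nu(x)=C(d,s)|x|^{-d-2s}$, and set
\[
\cA(v,w)=\frac12\iint(v(x)-v(x'))(w(x)-w(x'))\,\nu(x-x')\,dx\,dx',\qquad
\cA_u(v,w)=\cA(v,w)+(uv,w).
\]
For nonnegative $v,w\in H^s(\R^d)$ with $vw=0$ we have
\begin{equation}\label{disjoint}
\cA_u(v,w)=-\iint v(x)w(x')\,\nu(x-x')\,dx\,dx'\le0 .
\end{equation}
For a bounded open set $D$, let $\Hs(D)$ consist of the functions in $H^s(\R^d)$
that vanish a.e.\ outside $D$, with norm $\|v\|_s=\cA(v,v)^{1/2}$ and dual norm
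$\|\cdot\|_{-s}$. It embeds compactly in $L^2(D)$. For bounded $u\ge0$ and
$g\in L^2(D)$, let $G^D_ug\in\Hs(D)$ solve $\cA_u(G_u^Dg,v)=(g,v)$ for all
$v\in\Hs(D)$. We abbreviate $G_u=G_u^\Omega$.

The operator $G_u^D$ is symmetric. By the weak maximum principle it preserves
nonnegativity, and on nonnegative data it decreases with $u$ and increases with
$D$. Comparison with the constant $1$ and with a scaled smooth bump gives
\begin{equation}\label{barriers}
G_u^Du\le1,\qquad
G^{B(x,r)}_u1\ge cr^{2s}\ \text{ on }B(x,r/2)\quad\text{if }u\le r^{-2s}
\text{ on }B(x,r).
\end{equation}

\subsection{Discretization}\label{mesh}
In this subsection and in Section 5, $\Omega$ is a Lipschitz polytope. Meshes
$\cT$ are conforming refinements of an initial mesh $\cT_0$ by newest vertex
bisection. The space $V_\cT$ consists of the continuous piecewise linear
functions that vanish on $\partial\Omega$. Let $h|_T=|T|^{1/d}$, and let
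$\omega$ be the distance to the mesh skeleton. Put $\widetilde h^s=h^s$ for
$s\le1/2$ and $\widetilde h^s=h^{1/2}\omega^{s-1/2}$ for $s>1/2$.

\begin{Lemma}[\cite{FMP}]\label{fmp}
There is $C=C(s,\cT_0)$ such that $\|\widetilde h^sAw\|\le C\|w\|_s$ for all
$w\in V_\cT$. If moreover $g\in L^2(\Omega)$ and $\cA(w,v)=(g,v)$ for all
$v\in V_\cT$, then $\|g-Aw\|_{-s}\le C\|\widetilde h^s(g-Aw)\|$.
\end{Lemma}

\subsection{Auxiliary results}
Let $\Gamma(x)=c|x|^{2s-d}$ be the fundamental solution of $A$, and let
$\mathcal G_\rho$ be the Green function of $B(0,\rho)$ with pole at $0$. The
formulas of M.~Riesz (see \cite[Section 2]{BKK}) give
$0\le\mathcal G_\rho\le\Gamma\one_{B(0,\rho)}$ and, in $\R^d$,
\begin{equation}\label{riesz}
A\mathcal G_\rho=\delta_0-\mathcal P_\rho,\qquad
\mathcal P_\rho(x)=c\rho^{2s}(|x|^2-\rho^2)^{-s}|x|^{-d}\one_{\{|x|>\rho\}} .
\end{equation}
The next lemma contains Kato's inequality and the mean value inequality. We
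include the proof because $D$ is arbitrary.

\begin{Lemma}\label{kato}
Let $g\in L^\infty(D)$ and $\phi=G^D_ug$. Then $\phi$ is continuous in $D$,
$|\phi|\le\Gamma*|g|$, and
\begin{gather}
\cA_u(|\phi|,\xi)\le(|g|,\xi)\qquad\text{for all }0\le\xi\in H^s(\R^d),
\label{kato1}\\
|\phi(x)|\le Cr^{2s}\Big(\|g\|_{L^\infty(B(x,2r))}
+\int_{|x'-x|>r}\frac{|\phi(x')|}{|x-x'|^{d+2s}}\,dx'\Big)
\qquad\text{for }r>0\text{ and a.e. }x.\label{mean}
\end{gather}
\end{Lemma}
\begin{proof}
Let $\xi_\epsilon=\min\{\xi,\phi^+/\epsilon\}\in\Hs(D)$ and
$p=\xi-\phi^+/\epsilon$, so that $\xi=\xi_\epsilon+p^+$. By \eqref{disjoint},
$\cA(\phi^+,\xi_\epsilon)\le\cA(\phi,\xi_\epsilon)=(g-u\phi,\xi_\epsilon)$ and
\[
\cA(\phi^+,p^+)=\epsilon\cA(\xi-p,p^+)
\le\epsilon\big(\cA(\xi,p^+)-\cA(p^+,p^+)\big)\le\tfrac\epsilon4\cA(\xi,\xi).
\]
Letting $\epsilon\to0$ gives $\cA_u(\phi^+,\xi)\le(g\one_{\{\phi>0\}},\xi)$.
Adding the same inequality for $-\phi$ proves \eqref{kato1}.

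Thus $A|\phi|\le|g|$ in $\R^d$, and \eqref{riesz} yields
$|\phi|\le\mathcal G_\rho*|g|+\mathcal P_\rho*|\phi|$. The average of
$\mathcal P_\rho(x)$ over $\rho\in(r,2r)$ is at most
$Cr^{2s}|x|^{-d-2s}\one_{\{|x|>r\}}$. This proves \eqref{mean}, and
$r\to\infty$ gives $|\phi|\le\Gamma*|g|$. At points of $D$ with distance greater
than $\rho$ from $\partial D$ we have
$\phi=\mathcal G_\rho*(g-u\phi)+\mathcal P_\rho*\phi$. Both terms are
convolutions of an integrable and a bounded function, hence continuous.
\end{proof}

\section{The state equation}
The state of $u\in U_{ad}$ is $Su=G_uf$. By the compact embedding, $S$ maps
weakly convergent sequences in $U_{ad}\subset L^2(\Omega)$ to strongly
convergent sequences in $L^2(\Omega)$, and it preserves their limits.

\subsection{Local comparison estimates}
Fix $x_0\in\Omega$ and write $B_r=B(x_0,r)$ and $\tau_r=G_u^{\Omega\cap B_r}1$.
Define the tails
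\[
\Theta_r(\phi)=\int_{\R^d\setminus B_r}\frac{|\phi(x)|\,dx}{|x-x_0|^{d+2s}},
\qquad
\Theta^*_r(\phi)=\int_{\R^d}\frac{|\phi(x)|\,dx}{(r+|x-x_0|)^{d+2s}} .
\]
The following is a version of \cite[Lemmas 5--7]{BKK} with a potential and a
source. The same function $\tau_r$ occurs in both bounds, and the constants do
not depend on $u$ or $\Omega$.

\begin{Lemma}\label{factor}
Let $g\in L^\infty(\Omega)$, $\phi=G_ug$ and $r>0$.
\begin{enumerate}
\item[(i)] If $g\ge0$ in $\Omega$ and $g\ge g_0\ge0$ in $\Omega\cap B_r$ for a
constant $g_0$, then $\phi\ge(g_0+c\Theta_r(\phi))\tau_r$.
\item[(ii)] For any sign of $g$,
$|\phi(x_0)|\le C\big(\|g\|_{L^\infty(B_{4r})}+\Theta_r^*(\phi)\big)\tau_r(x_0)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) For $x\in B_r$ and $x'\notin B_r$ we have
$\nu(x-x')\ge c|x'-x_0|^{-d-2s}$. With this $c$, put
$p=(g_0+c\Theta_r(\phi))\tau_r-\phi$. Then $p^+\in\Hs(\Omega\cap B_r)$, and
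$p^-=\phi$ outside $B_r$. By \eqref{disjoint},
\[
\cA_u(p^+,p^+)=\cA_u(p,p^+)+\cA_u(p^-,p^+)
\le c\Theta_r(\phi)\int p^+-c\Theta_r(\phi)\int p^+=0 .
\]

(ii) Let $M$ denote the expression in parentheses. By \eqref{mean},
$|\phi|\le C_0Mr^{2s}$ on $B_{2r}$. Choose $0\le\zeta\in C_c^\infty(\R^d)$ with
$\zeta(x_0)=0$, $\zeta=1$ on $B_{2r}\setminus B_r$ and $|A\zeta|\le Cr^{-2s}$.
Put
\[
p=|\phi|-C_0Mr^{2s}\zeta-C_1M\tau_r,\qquad \xi=p^+\one_{B_r}.
\]
Since $p\le0$ on $B_{2r}\setminus(\Omega\cap B_r)$, the function $\xi$ is the
product of $p^+$ and a smooth cutoff, and $\xi\in\Hs(\Omega\cap B_r)$. Moreover
$0\le p^+-\xi\le|\phi|\one_{\R^d\setminus B_{2r}}$. Now \eqref{disjoint},
\eqref{kato1} and $u\zeta\ge0$ give
\[
\cA_u(\xi,\xi)\le\cA_u(p,\xi)+C\Theta_r^*(\phi)\int\xi
\le(1+CC_0-C_1+C)M\int\xi .
\]
For large $C_1$ this forces $\xi=0$. Evaluating $p\le0$ at $x_0$ proves the
claim.
\end{proof}

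By (i) and \eqref{barriers} with small $r$, we have $G_ug>0$ throughout $\Omega$
whenever $g\ge0$ is bounded and nonzero.

\subsection{An interpolation inequality}
\begin{Assumption}\label{ass}
The source satisfies $0\le f\le F$ and $f\not\equiv0$.
\end{Assumption}
Under this assumption $0<Sb\le Su\le Sa$ in $\Omega$. In particular, $S$ is
injective. There are $m\in(0,F]$ and $r_0\in(0,\infty]$ such that every state
$y=Su$ satisfies
\begin{equation}\label{lower}
y(x_0)\ge c\,(m+\Theta_r(y))\,\tau_r(x_0)
\qquad\text{for all }x_0\in\Omega\text{ and all finite }r\le r_0 .
\end{equation}
If $f\ge m>0$, this is Lemma \ref{factor}(i) with $r_0=\infty$. In general,
choose $r_0$ so that no ball of radius $r_0$ carries more than half of
$\int Sb$. Then
$\Theta_r(y)\ge m:=\min\{F,\frac12(\operatorname{diam}\Omega)^{-d-2s}\int Sb\}$,
and Lemma \ref{factor}(i) applies with $g_0=0$. We set $\kappa=F/m$.

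Apply Lemma \ref{factor}(ii) to $Sa=G_b(f+(b-a)Sa)$, and \eqref{lower} to $Sb$,
with one fixed $r$. This gives a constant $\varrho$, depending on the data, with
\begin{equation}\label{ratio}
Su\le\varrho\,Su'\qquad\text{for all }u,u'\in U_{ad}.
\end{equation}
For $v\in L^\infty(\Omega)$ and $y=Su$, define $K_uv=G_u(yv)/y$. Thus $-K_uv$ is
the derivative of $\log Su$ in the direction $v$.

\begin{Theorem}\label{key}
Let Assumption \ref{ass} hold. Let $u\in U_{ad}$, $y=Su$,
$v\in L^\infty(\Omega)$ and $\phi=G_u(yv)$. For all $x_0\in\Omega$ and all
finite $r\le r_0$,
\begin{equation}\label{point}
|K_uv(x_0)|\le C\kappa\int_{B_{4r}}\frac{|v(x)|\,dx}{|x-x_0|^{d-2s}}
+\frac Cm\Theta_r^*(\phi).
\end{equation}
Consequently, with $C_*=C_*(d,s)$,
\begin{equation}\label{interp}
\|K_uv\|\le C_*\big(\kappa r^{2s}\|v\|+m^{-1}r^{-2s}\|\phi\|\big).
\end{equation}
\end{Theorem}
\begin{proof}
If $x\in B_{8r}$ and $|x'-x|>9r$, then $r<|x'-x_0|\le2|x'-x|$. Hence
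\eqref{mean} with radius $9r$ gives
$\sup_{B_{8r}}y\le Cr^{2s}(F+\Theta_r(y))$. Together with \eqref{lower} this
yields
\begin{equation}\label{cancel}
\tau_r(x_0)\sup_{B_{8r}}y\le C\kappa r^{2s}y(x_0),\qquad
\tau_r(x_0)\le Cm^{-1}y(x_0).
\end{equation}
Splitting the integral at $|x-x'|=r$ shows that
$\int\Gamma(x-x')(r+|x-x_0|)^{-d-2s}dx\le Cr^{-d}$ for all $x'$. Therefore
\begin{equation}\label{tail}
\Theta_r^*(G_ug)\le Cr^{-d}\|g\|_{L^1}.
\end{equation}

Put $r_k=2^{-k}r$, $E_0=\R^d\setminus B_{4r}$, and
$E_k=B_{8r_k}\setminus B_{4r_k}$ for $k\ge1$. Let $\phi_k=G_u(yv\one_{E_k})$. By
Lemma \ref{kato}, $\sum_k\phi_k$ converges uniformly to $\phi$. The source of
$\phi_k$ vanishes on $B_{4r_k}$, so Lemma \ref{factor}(ii) gives
$|\phi_k(x_0)|\le C\Theta^*_{r_k}(\phi_k)\tau_{r_k}(x_0)$. For $k\ge1$,
\eqref{tail} and \eqref{cancel} imply
\[
\frac{|\phi_k(x_0)|}{y(x_0)}\le C\kappa r_k^{2s-d}\int_{E_k}|v| .
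\]
For $k=0$ we write $\phi_0=\phi-G_u(yv\one_{B_{4r}})$ and obtain in the same way
\[
\frac{|\phi_0(x_0)|}{y(x_0)}\le\frac Cm\Theta_r^*(\phi)
+C\kappa r^{2s-d}\int_{B_{4r}}|v| .
\]
Summation proves \eqref{point}. Young's convolution inequality gives
\eqref{interp}.
\end{proof}

\section{The optimal control problem}
The set $U_{ad}$ is weakly compact and $j$ is weakly lower semicontinuous, so
global minimizers exist. Local minimizers are understood in $L^2(\Omega)$. With
$y=Su$ and the adjoint state $z=G_u(y-y_d)$, we have
$j'(u)v=(\lambda u-yz,v)$. As in \cite{BFOQ}, every local minimizer is therefore
\emph{stationary}:
\begin{equation}\label{vi}
(\lambda u-yz)(v-u)\ge0\quad\text{a.e.\ in }\Omega,\ \text{for all }v\in U_{ad}.
\end{equation}
Equivalently, $u=\Pi_{[a,b]}(yz/\lambda)$, where $\Pi_{[a,b]}$ is the projection
onto $[a,b]$.

\subsection{Convexity in the state variable}
Let Assumption \ref{ass} hold. For $u\in U_{ad}$ and $v\in L^\infty(\Omega)$,
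put
\[
P_u(v)=\|G_u(v\,Su)\|^2,\qquad Q_u(v)=\|v\|^2+2(uv,K_uv),
\]
and define
\begin{equation}\label{lstar}
\lambda^*=\sup\big\{\lambda\ge0:\ P_u(v)+\lambda Q_u(v)\ge0
\ \text{ for all }u\in U_{ad},\ v\in L^\infty(\Omega)\big\}.
\end{equation}
This number does not involve $y_d$. Given $u_0,u_1\in U_{ad}$ with states
$y_0,y_1$, and $t\in[0,1]$, set
\begin{equation}\label{path}
y_t=(1-t)y_0+ty_1,\qquad u_t=\frac{(1-t)y_0u_0+ty_1u_1}{y_t},\qquad
\varphi(t)=j(u_t).
\end{equation}

\begin{Lemma}\label{curve}
We have $u_t\in U_{ad}$, $Su_t=y_t$ and $\dot u_t=(u_1-u_0)y_0y_1/y_t^2$. If
$z_t$ is the adjoint state of $u_t$, then
\begin{equation}\label{deriv}
\varphi'(t)=(\lambda u_t-y_tz_t,\dot u_t),\qquad
\varphi''(t)=P_{u_t}(\dot u_t)+\lambda Q_{u_t}(\dot u_t).
\end{equation}
Moreover $\lambda^*>0$. For each $\lambda<\lambda^*$ there is $\mu>0$,
independent of $u_0,u_1,y_d$, such that
\begin{equation}\label{strong}
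\varphi''(t)\ge\mu\|u_1-u_0\|^2\qquad\text{for all }t\in[0,1].
\end{equation}
\end{Lemma}
\begin{proof}
At each point, $u_t$ is a convex combination of $u_0$ and $u_1$. Combining the
two state equations gives $Ay_t+u_ty_t=f$. By \eqref{ratio}, $t\mapsto u_t$ is
smooth with values in $L^\infty(\Omega)$. Direct differentiation gives the
formula for $\dot u_t$ and $\ddot u_t=-2\dot u_t(y_1-y_0)/y_t$. Differentiating
the state equation gives $y_1-y_0=-G_{u_t}(y_t\dot u_t)$. Hence
$\ddot u_t=2\dot u_tK_{u_t}\dot u_t$, and \eqref{deriv} follows.

Take $r^{2s}=\min\{r_0^{2s},(8C_*\kappa b)^{-1}\}$ in \eqref{interp}. Young's
inequality yields
\begin{equation}\label{garding}
Q_u(v)\ge\|v\|^2-2b\|v\|\,\|K_uv\|\ge\frac12\|v\|^2-\frac{P_u(v)}{\lambda_0},
\qquad\lambda_0=\Big(\frac{mr^{2s}}{2C_*b}\Big)^2 .
\end{equation}
Thus $\lambda^*\ge\lambda_0>0$. We also have $Q_u+P_u/\lambda^*\ge0$, with
$1/\infty=0$. If $\lambda<\lambda^*$, choose $\vartheta\in(0,1]$ with
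$\vartheta/\lambda_0+(1-\vartheta)/\lambda^*\le1/\lambda$. A convex combination
of the two inequalities gives $Q_u(v)+P_u(v)/\lambda\ge\frac\vartheta2\|v\|^2$.
Since $|\dot u_t|\ge|u_1-u_0|/\varrho$, estimate \eqref{strong} holds with
$\mu=\lambda\vartheta/(2\varrho^2)$.
\end{proof}

Conversely, uniqueness for all targets forces convexity. This is the principle
behind the convexity of Chebyshev sets used in \cite{CH}. The version below
needs only polynomial targets, and no sign condition. Let
$E(u)=\frac12\|Su\|^2+\frac\lambda2\|u\|^2$.

\begin{Lemma}\label{cheb}
Let $f\in L^\infty(\Omega)$. Suppose that the global minimizer is unique for
every polynomial $y_d$. Then for all $u_0,u_1\in U_{ad}$ and $t\in[0,1]$ there
is $u\in U_{ad}$ with
\[
Su=y_*:=(1-t)Su_0+tSu_1,\qquad E(u)\le E_*:=(1-t)E(u_0)+tE(u_1).
\]
\end{Lemma}
\begin{proof}
For $p$ in the space $\mathbb P_n$ of polynomials of degree at most $n$, let
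$W(p)=\min_{u\in U_{ad}}\{E(u)-(p,Su)\}$. The minimizer $u(p)$ is the optimal
control for $y_d=p$. By uniqueness and compactness, $p\mapsto Su(p)$ is
continuous. The inequalities
\[
-(p',Su(p+p'))\le W(p+p')-W(p)\le-(p',Su(p))
\]
then show that $W$ is differentiable, with $W'(p)p'=-(p',Su(p))$.

Since $W(p)+(p,y_*)\le E_*$, the function $W(p)+(p,y_*)-\|p\|^2/(2n)$ has a
maximizer $p_n\in\mathbb P_n$. With $v_n=u(p_n)$ we get
$(p',y_*-Sv_n)=(p',p_n)/n$ for all $p'\in\mathbb P_n$. Taking $p'=p_n$ gives
\[
0\le E(v_n)=W(p_n)+(p_n,y_*)-\|p_n\|^2/n\le E_*-\|p_n\|^2/n .
\]
Hence $\|p_n\|/n\to0$. Any weak limit point $u$ of $(v_n)$ satisfies
$E(u)\le E_*$, and $y_*-Su$ is orthogonal to all polynomials. Thus $Su=y_*$.
\end{proof}

\subsection{The uniqueness threshold}
\begin{Theorem}\label{threshold}
Let Assumption \ref{ass} hold, and let $\lambda^*\in(0,\infty]$ be given by
\eqref{lstar}.
\begin{enumerate}
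\item[(i)] If $\lambda\le\lambda^*$, then for each $y_d\in L^2(\Omega)$ there is
exactly one stationary point $\bar u$, and it is the global minimizer. If
$\lambda<\lambda^*$, then $j(u)\ge j(\bar u)+\frac\mu2\|u-\bar u\|^2$ for all
$u\in U_{ad}$, with $\mu>0$ independent of $y_d$.
\item[(ii)] If $\lambda>\lambda^*$, some polynomial $y_d$ has at least two
global minimizers.
\item[(iii)] If $0<m\le f\le\kappa m$, then
$\lambda^*\ge c\kappa^{-2}m^2b^{-4}$. If in addition
$\kappa b|\Omega|^{2s/d}\le c$, then $\lambda^*=\infty$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Let $u_0$ be stationary and let $u_1\in U_{ad}$. At each point, $\dot u_0$
is a positive multiple of $u_1-u_0$, so \eqref{vi} gives $\varphi'(0)\ge0$. By
\eqref{deriv}, $\varphi$ is convex. Hence $u_0$ is a global minimizer, and
\eqref{strong} gives the growth estimate.

It remains to prove uniqueness when $\lambda=\lambda^*$. Suppose that
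$u_0\ne u_1$ are both minimizers. Then $\varphi$ is constant, so on $[0,1]$ the
function $\int u_t^2\,dx$ is a quadratic polynomial with leading coefficient
$-\|y_1-y_0\|^2/\lambda<0$. With the bounded function $w=y_1/y_0-1$,
\[
u_t=u_0+t(u_1-u_0)\frac{1+w}{1+tw}.
\]
Hence $\int u_t^2\,dx$ is holomorphic in the strip
$|\operatorname{Re}t|<1/(2\|w\|_\infty)$, where it equals the same polynomial.
As $t\to\infty$ along the imaginary axis, $u_t/t$ converges boundedly to the
real function $(u_1-u_0)\one_{\{w=0\}}$. The leading coefficient is therefore
nonnegative, a contradiction.

(ii) Choose $u_0$ and $v$ with $P_{u_0}(v)+\lambda Q_{u_0}(v)<0$. Under uniform
convergence of $u$, both $Su$ and $G_u(v\,Su)$ converge uniformly. Then $K_uv$
converges pointwise, and boundedly by \eqref{point}. We may therefore assume
that $u_0$ stays a positive distance from $a$ and $b$. For small $\epsilon>0$,
the control
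\[
u_1=u_0+\frac{\epsilon v}{1-\epsilon K_{u_0}v}
\]
is admissible, and substitution shows that $y_1=(1-\epsilon K_{u_0}v)y_0$. The
path \eqref{path} has $\dot u_0=\epsilon v$. By \eqref{deriv} with $y_d=0$, the
function $t\mapsto E(u_t)$ is not convex. If every polynomial target had a
unique minimizer, Lemma \ref{cheb} applied to pairs of points on this path,
together with the injectivity of $S$, would make it convex.

(iii) Here $r_0=\infty$, so \eqref{garding} gives
$\lambda_0=m^2/(256C_*^4\kappa^2b^4)$. Letting $r\to\infty$ in \eqref{point}
gives $|K_uv|\le C\kappa\,\Gamma*|v|$. By Schur's test,
$\|K_uv\|\le C\kappa|\Omega|^{2s/d}\|v\|$. Hence $Q_u\ge0$ when
$\kappa b|\Omega|^{2s/d}$ is small.
\end{proof}

If a state changes sign, there is no range of uniqueness at all.

\begin{Theorem}\label{sign}
Let $\Omega$ be connected and $f\in L^\infty(\Omega)$. Suppose that $Su_0$ takes
both signs for some $u_0\in U_{ad}$. Then for every $\lambda>0$, some polynomial
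$y_d$ has at least two global minimizers.
\end{Theorem}
\begin{proof}
By Lemma \ref{cheb}, it suffices to show that $S(U_{ad})$ is not convex. We may
assume that $u_0$ stays a positive distance from $a$ and $b$. Let $y_0=Su_0$,
$u_1=u_0+\epsilon\operatorname{sign}y_0\in U_{ad}$ with $\epsilon>0$, and
$y_1=Su_1$. Then $y_0-y_1=\epsilon G_{u_1}|y_0|>0$ in $\Omega$. The set
$\{y_0>0\}$ has a boundary point in $\Omega$, so the open set $O=\{y_0>0>y_1\}$
is nonempty. Choose $t\in(0,1)$ such that $y_t=(1-t)y_0+ty_1$ vanishes at a
point of $O$. If $y_t=Su$ with $u\in U_{ad}$, the state equations give
$(u-u_0)y_t=t\epsilon y_1$ a.e.\ in $O$. By continuity,
$t\epsilon|y_1|\le b|y_t|$ throughout $O$. This fails at the chosen point.
\end{proof}

\subsection{Multiple solutions above the threshold}
The lower bound in Theorem \ref{threshold}(iii) is sharp in $m$ and $b$.
Increasing $\lambda$ by a fixed factor can replace one stationary point by
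exponentially many.

\begin{Theorem}\label{many}
For each $\kappa\ge1$ there is $C_\kappa=C(d,s,\kappa)$ with the following
property. Suppose that
\[
0<m\le f\le\kappa m,\qquad b\ge C_\kappa a,\qquad
\lambda\ge C_\kappa m^2b^{-4},
\]
and that $\Omega$ contains $n\ge1$ disjoint balls of radius
$C_\kappa b^{-1/2s}$. Then some $y_d\in L^\infty(\Omega)$ has at least $2^n$
local minimizers, and some $y_d\in L^\infty(\Omega)$ has at least $n+1$ global
minimizers. In particular, under these conditions on $f$, $b$ and $\Omega$,
\[
c\kappa^{-2}m^2b^{-4}\le\lambda^*\le C_\kappa m^2b^{-4}.
\]
\end{Theorem}

For fixed $\Omega$ and large $b$, one can take
$n\ge cC_\kappa^{-d}|\Omega|b^{d/2s}$. The proof places a switch in each ball.
The target rewards a large state around a small core and penalizes the state
inside the core. The cost of shielding the core grows only like the power $2/3$
of the reward, and this produces two wells.

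\begin{proof}
In this proof $c$ and $C$ may also depend on $\kappa$. We choose $R\ge2$, and
then $L\ge2R$ and $\lambda_1$, depending only on $d,s,\kappa$. Put
\[
\Lambda=R^{2s},\qquad\beta=\Lambda^{1/3}R^{d/2}.
\]
Rescale $(x,u,f,y,\lambda)$ to
$(x/\rho,\ \rho^{2s}u,\ f/m,\ y/(m\rho^{2s}),\ \lambda m^{-2}\rho^{-8s})$, where
$\rho^{2s}=\beta/b$. For large $C_\kappa$ we may then assume that
\[
1\le f\le\kappa,\qquad a\le\Lambda^{-1},\qquad b=\beta,\qquad
\lambda\ge\lambda_1,
\]
and that $\Omega$ contains disjoint balls $B(x_i,L)$, $1\le i\le n$. Let
$D_i=B(x_i,R)$, $D=\bigcup_iD_i$, and
$U_0=\{u\in U_{ad}:u=\beta\text{ in }\Omega\setminus D\}$.

\emph{Step 1: bounds independent of $n$.}
If $L\ge CR$, then every $u\in U_0$ satisfies
\begin{equation}\label{screen}
G_u1\le C\Lambda\ \text{ in }\Omega,\qquad
G_u\one_{D\setminus D_i}\le C\Lambda^2L^{-2s}\ \text{ in }D_i .
\end{equation}
Indeed, a ball of radius $r=L/4$ meets at most one cell $D_k$. By
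\eqref{barriers} and Lemma \ref{kato},
$\tau_r\le\beta^{-1}+\Gamma*\one_{D_k}\le C\Lambda$. Lemma \ref{factor}(ii)
gives $\|G_u1\|_\infty\le C\Lambda(1+L^{-2s}\|G_u1\|_\infty)$, and the last term
can be absorbed. For $x_0\in D_i$, the ball $B(x_0,4r)$ misses $D\setminus D_i$.
The same lemma then gives the second bound.

\emph{Step 2: one cell.}
For $u\in U_{ad}$, let $u^i$ equal $u$ in $D_i$ and $\beta$ elsewhere, and let
$y^i=Su^i$. Taking $x_i$ as the origin and as the center of the balls $B_r$,
define
\[
q_i(u)=\frac1\Lambda\Big(1+\int_{B_R\setminus B_1}\frac{y^i\,dx}{|x|^{d+2s}}\Big),
\qquad
e_i(u)=\frac1{\beta^2}\int_{B_R}u^2+\frac\beta\Lambda\int_{B_1}y^i .
\]
Both depend only on $u|_{D_i}$, and $q_i$ is weakly continuous.

Lemma \ref{factor}(i) with $r=1$ gives $y^i\ge c\Lambda q_i\tau_1$. Put
$t=\|u\|_{L^2(B_1)}/\beta$. For a fixed smooth bump $\chi$ supported in $B_1$,
the Cauchy--Schwarz inequality gives
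\[
\int\tau_1=\cA_u(\tau_1,\tau_1)\ge\frac{(\int\chi)^2}{\cA_u(\chi,\chi)}
\ge\frac{c}{1+\beta t}.
\]
Hence $e_i\ge t^2+cq_i/(t+\beta^{-1})$. We have $\beta^{-1}\le q_i^{1/3}$.
Distinguishing $t\ge q_i^{1/3}$ from $t<q_i^{1/3}$, we obtain
\begin{equation}\label{concave}
e_i(u)\ge c_0\,q_i(u)^{2/3},\qquad 0<c_0\le1 .
\end{equation}

Next define two admissible configurations on the cell:
\[
u_-=R^{d/2}\one_{B_1}+\one_{B_R\setminus B_1},\qquad
u_+=\beta\one_{B_1}+a\one_{B_R\setminus B_1}.
\]
Test the state equation with a fixed $0\le\chi\in C_c^\infty(B_2)$ that equals
$1$ on $B_1$. Since $A\chi\in L^1(\R^d)$,
\begin{equation}\label{flux}
\int_{B_1}uy^i\le C(1+\|y^i\|_\infty).
\end{equation}
For $u_-$, the potential is at least $1$ everywhere, so $y^i\le\kappa$ by
\eqref{barriers}. Then \eqref{flux} gives
\begin{equation}\label{off}
e_i(u_-)\le C\Lambda^{-2/3},\qquad q_i(u_-)\le C\Lambda^{-1}.
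\end{equation}
For $u_+$, \eqref{screen} and \eqref{flux} give
$\beta\int_{B_1}y^i\le C\Lambda$, and so $e_i(u_+)\le C$. Let $u'$ equal $a$ in
$B_R$ and $\beta$ elsewhere. By \eqref{barriers}, $Su'\ge c\Lambda$ on
$B_{R/2}$. For $|x|\ge2$,
\[
Su'-y^i=G_{u'}\big((\beta-a)y^i\one_{B_1}\big)\le C\Lambda|x|^{2s-d}.
\]
Since $2s<d$, there is $\rho_0=\rho_0(d,s,\kappa)\ge2$ such that
$y^i\ge c\Lambda$ on $B_{2\rho_0}\setminus B_{\rho_0}$ whenever $R\ge4\rho_0$.
Thus $q_i(u_+)\ge c$.

We can therefore fix $\gamma\ge1$, independent of $R\ge4\rho_0$, with
\begin{equation}\label{on}
e_i(u_+)-\gamma q_i(u_+)\le-1 .
\end{equation}
Set $\bar q=(c_0/(2\gamma))^3$ and $\delta=\gamma\bar q/4\le1/32$. The function
$c_0q^{2/3}-\gamma q$ is nonnegative on $[0,\bar q]$ and equals $4\delta$ at
$\bar q$. By \eqref{concave} and \eqref{on}, $q_i(u_+)>\bar q$. Using
\eqref{off}, we now fix $R$ so large that $q_i(u_-)<\bar q$ and
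$e_i(u_-)\le\delta$.

\emph{Step 3: the cells interact weakly.}
For $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)\in[0,\gamma]^n$, let
$g=\sum_ig_i$, where
\[
g_i=\Lambda^{-1}\big(\beta\one_{B(x_i,1)}
-\gamma_i|x-x_i|^{-d-2s}\one_{D_i\setminus B(x_i,1)}\big),
\]
and put
\[
I_{\boldsymbol\gamma}(u)=\beta^{-2}\big(\lambda^{-1}\|Su\|^2+\|u\|^2\big)+(g,Su).
\]
Let $u,u'\in U_0$ differ only in $D_i$. Since $R$ is now fixed, \eqref{screen}
gives
\[
|Su-Su'|=|G_u((u'-u)Su')|\le CG_u\one_{D_i},\qquad
|Su-Su^i|\le CG_u\one_{D\setminus D_i}.
\]
By the symmetry of $G_u$ and \eqref{screen},
\[
\big|\|Su\|^2-\|Su'\|^2\big|\le C,\qquad
|(g-g_i,Su-Su')|+|(g_i,Su-Su^i)|\le CL^{-2s}.
\]
The bound on the last term also holds for $u'$. For large $L$ and $\lambda_1$ we
conclude that
\[
\big|I_{\boldsymbol\gamma}(u)-I_{\boldsymbol\gamma}(u')
-(e_i-\gamma_iq_i)(u)+(e_i-\gamma_iq_i)(u')\big|\le\delta .
\]
Consider the following three conditions:
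\[
\text{(a) }q_i(u)=\bar q;\qquad
\text{(b) }\gamma_i=0\text{ and }q_i(u)\ge\bar q;\qquad
\text{(c) }\gamma_i=\gamma\text{ and }q_i(u)\le\bar q .
\]
Let $u\in U_0$. By Step 2, replacing $u|_{D_i}$ by $u_-$ lowers
$I_{\boldsymbol\gamma}$ by at least $2\delta$ in cases (a) and (b). Replacing it
by $u_+$ does so in case (c). Neither replacement changes $q_k$ for $k\ne i$.

\emph{Step 4: removal of the restriction to $U_0$.}
Choose $\zeta\in C^\infty(\R^d)$ that is positive on
$\Omega\setminus\overline D$ and zero elsewhere. Testing the state equation with
$\zeta$ gives
\[
N(u):=((\beta-u)Su,\zeta)=(Su,A\zeta+\beta\zeta)-(f,\zeta).
\]
Thus $N$ is nonnegative and weakly continuous, and it vanishes exactly on $U_0$.
For $k\in\mathbb N$ take the bounded target
\[
y_d=-\tfrac12\lambda\beta^2\big(g+k(A\zeta+\beta\zeta)\big)\big|_\Omega .
\]
Then $j=\frac12\lambda\beta^2(I_{\boldsymbol\gamma}+kN)+\text{const}$.

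We use the usual persistence argument for minimizers (cf.\ \cite{KS}). Let
$W\subset U_{ad}$ be weakly closed with $W\cap U_0\ne\emptyset$. Suppose that
$u_k$ minimizes $I_{\boldsymbol\gamma^k}+kN$ on $W$, and that
$u_k\rightharpoonup u$ and $\boldsymbol\gamma^k\to\boldsymbol\gamma$ along a
sequence $k\to\infty$. Comparison with any element of $W\cap U_0$ shows that
$kN(u_k)$ is bounded, so $u\in U_0$. By lower semicontinuity, $u$ minimizes
$I_{\boldsymbol\gamma}$ on $W\cap U_0$.

\emph{Step 5: counting.}
For $\sigma\in\{-1,1\}^n$, let
\[
W_\sigma=\{u\in U_{ad}:\sigma_i(q_i(u)-\bar q)\ge0\text{ for all }i\}.
\]
These sets are weakly closed and cover $U_{ad}$. By Step 2, each meets $U_0$.

First take $\gamma_i=\gamma$ for all $i$. If $u\in W_\sigma\cap U_0$ and
$q_i(u)=\bar q$, both replacements in Step 3 lower $I_{\boldsymbol\gamma}$, and
one of them stays in $W_\sigma\cap U_0$. By Step 4, for large $k$ every
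minimizer of $j$ on $W_\sigma$ therefore satisfies $\sigma_i(q_i-\bar q)>0$ for
all $i$. Such a point is a local minimizer on $U_{ad}$. Different $\sigma$ give
different points, so there are at least $2^n$ of them.

Now let $\boldsymbol\gamma$ vary and take $W=U_{ad}$. Conditions (a)--(c) are
closed in $(\boldsymbol\gamma,u)$. By Steps 3 and 4, there is $k$ such that, for
every $\boldsymbol\gamma$ and $i$, no global minimizer of $j$ satisfies (a), (b)
or (c). Let $Z_\sigma$ be the set of $\boldsymbol\gamma$ for which $W_\sigma$
contains a global minimizer. By weak compactness these sets are closed, and they
cover the cube $[0,\gamma]^n$. By (b) and (c), none meets two opposite faces.
Lebesgue's covering theorem \cite[Chapter IV]{HW} states that in such a finite
cover some point belongs to $n+1$ of the sets. The corresponding minimizers are
distinct because (a) is excluded.

The two bounds for $\lambda^*$ now follow from Theorem \ref{threshold}.
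\end{proof}

\section{A posteriori error analysis}
We return to the setting of Section \ref{mesh} and assume
$y_d\in L^\infty(\Omega)$. Constants may now depend on all the data and on
$\cT_0$, but not on the mesh. Given any $u_\cT\in U_{ad}$, let
$y_\cT,z_\cT\in V_\cT$ solve
\begin{equation}\label{discrete}
\cA_{u_\cT}(y_\cT,v)=(f,v),\qquad\cA_{u_\cT}(z_\cT,v)=(y_\cT-y_d,v)
\qquad\text{for all }v\in V_\cT .
\end{equation}
Put $\tilde u=\Pi_{[a,b]}(y_\cT z_\cT/\lambda)$. Up to fixed weights, the
estimator of \cite{WWZ} is $\eta^2=\sum_{T\in\cT}\eta_T^2$, where
\[
\eta_T^2=\|\widetilde h^s(f-u_\cT y_\cT-Ay_\cT)\|^2_{L^2(T)}
+\|\widetilde h^s(y_\cT-y_d-u_\cT z_\cT-Az_\cT)\|^2_{L^2(T)}
+\|\tilde u-u_\cT\|^2_{L^2(T)} .
\]
Stationary points of the semi-discrete scheme satisfy $u_\cT=\tilde u$. Those of
the fully discrete scheme satisfy
$u_\cT=\Pi_{[a,b]}(\pi_\cT(y_\cT z_\cT)/\lambda)$, where $\pi_\cT$ takes
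elementwise means.

\subsection{Reliability of the error estimator}
The next bound covers both schemes. It also covers unconverged iterates of an
optimization method, since $u_\cT$ need not be stationary.

\begin{Theorem}\label{reliability}
Let Assumption \ref{ass} hold, let $y_d\in L^\infty(\Omega)$, and let
$\lambda<\lambda^*$. Let $(\bar y,\bar z,\bar u)$ be the global solution. For
every mesh $\cT$ and every $u_\cT\in U_{ad}$,
\begin{equation}\label{rel}
\|\bar y-y_\cT\|_s+\|\bar z-z_\cT\|_s+\|\bar u-u_\cT\|\le C\eta .
\end{equation}
\end{Theorem}
\begin{proof}
By Lemma \ref{kato}, the state $y$ and adjoint state $z$ of any $u\in U_{ad}$
are bounded by a constant $M_0$ independent of $u$. In the weak sense,
\begin{align*}
(A+u_\cT)(y-y_\cT)&=(f-u_\cT y_\cT-Ay_\cT)+(u_\cT-u)y,\\
(A+u_\cT)(z-z_\cT)&=(y_\cT-y_d-u_\cT z_\cT-Az_\cT)+(y-y_\cT)+(u_\cT-u)z .
\end{align*}
Lemma \ref{fmp} therefore gives
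\begin{equation}\label{yz}
\|y-y_\cT\|_s+\|z-z_\cT\|_s\le C(\eta+\|u-u_\cT\|).
\end{equation}
Since $\|\tilde u-u_\cT\|\le\eta$, it suffices to prove
$\|\bar u-\tilde u\|\le C\eta$.

Use the path \eqref{path} from $u_0=\tilde u$ to $u_1=\bar u$. By \eqref{vi},
$\varphi'(1)\le0$. Let $p$ be the truncation of $y_\cT z_\cT$ to $[-M_1,M_1]$,
where $M_1=\max\{M_0^2,\lambda b\}$. Then $\tilde u=\Pi_{[a,b]}(p/\lambda)$, and
so $(p-\lambda\tilde u)\dot u_0\le0$ a.e. By \eqref{strong}, \eqref{deriv} and
\eqref{ratio},
\[
\mu\|\bar u-\tilde u\|^2\le-\varphi'(0)=(y_0z_0-\lambda\tilde u,\dot u_0)
\le(y_0z_0-p,\dot u_0)\le\varrho\,\|y_0z_0-p\|\,\|\bar u-\tilde u\| .
\]
Put $e=|y_0-y_\cT|+|z_0-z_\cT|$. By \eqref{yz} with $u=\tilde u$, we have
$\|e\|\le C\eta$. Because $|y_0z_0|\le M_1$,
\[
|y_0z_0-p|\le\min\{2M_1,\ M_0e+e^2\}\le\big(M_0+\sqrt{2M_1}\,\big)e .
\]
Hence $\|\bar u-\tilde u\|\le C\eta$.
\end{proof}

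\subsection{Convergence of the adaptive algorithm}
Fix $\theta\in(0,1]$ and one of the two schemes. For $\ell=0,1,\dots$, perform
the following steps.
\begin{description}
\item[Solve.] Compute any stationary point $(y_\ell,z_\ell,u_\ell)$ of the
scheme on $\cT_\ell$.
\item[Estimate.] Compute the indicators $\eta_T$ and the estimator $\eta_\ell$.
\item[Mark.] Choose $\mathcal M_\ell\subset\cT_\ell$ with
$\sum_{T\in\mathcal M_\ell}\eta_T^2\ge\theta\eta_\ell^2$.
\item[Refine.] Obtain $\cT_{\ell+1}$ by bisecting at least the marked elements.
\end{description}

\begin{Theorem}\label{convergence}
Let $f,y_d\in L^\infty(\Omega)$ and $\lambda>0$. Then $\eta_\ell\to0$. If in
addition Assumption \ref{ass} holds and $\lambda<\lambda^*$, then
$(y_\ell,z_\ell,u_\ell)$ converges to the global solution in
$\Hs(\Omega)^2\times L^2(\Omega)$. No fineness of $\cT_0$ is required.
\end{Theorem}
\begin{proof}
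We apply the plain convergence argument of \cite{MSV,GP} along subsequences. The
functions $g_\ell=f-u_\ell y_\ell$ and $y_\ell-y_d-u_\ell z_\ell$ are bounded in
$L^2(\Omega)$. Every subsequence thus has a further subsequence on which both
converge in the norm $\|\cdot\|_{-s}$. The $\cA$-orthogonal projections onto the
nested spaces $V_{\cT_\ell}$ converge strongly. Hence $y_\ell$ and $z_\ell$
converge in $\Hs(\Omega)$ along this subsequence.

Let $O_\ell$ be the union of the marked elements, and let $H_\ell$ be their
largest diameter, with $H_\ell=0$ if there are none. Each element is marked at
most once, and only finitely many bisection elements exceed a given size.
Therefore $H_\ell\to0$. For $k\le\ell$ in the subsequence, Lemma \ref{fmp} gives
\[
\|\widetilde h_\ell^s(g_\ell-Ay_\ell)\|_{L^2(O_\ell)}
\le CH_\ell^s+C\|y_\ell-y_k\|_s+\|\widetilde h_\ell^sAy_k\|_{L^2(O_\ell)} .
\]
For fixed $k$, the last term tends to zero by dominated convergence, because
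$\widetilde h_\ell^s\le\min\{\widetilde h_k^s,CH_\ell^s\}$ on $O_\ell$. Letting
$\ell\to\infty$ and then $k\to\infty$ shows that the left side tends to zero.
The adjoint residual is treated in the same way.

The control indicator vanishes for the semi-discrete scheme. For the fully
discrete scheme, the Lipschitz continuity of $y_kz_k$ gives
\[
\|\tilde u_\ell-u_\ell\|^2_{L^2(O_\ell)}
\le\frac b\lambda\|(1-\pi_{\cT_\ell})(y_\ell z_\ell)\|_{L^1(O_\ell)}
\le C\|y_\ell z_\ell-y_kz_k\|_{L^1(\Omega)}+C_kH_\ell ,
\]
and the same two limits apply. By the marking criterion, $\eta_\ell\to0$ along
the subsequence, and hence along the whole sequence. The second assertion
follows from Theorem \ref{reliability}.
\end{proof}

\begin{Remark}
The number $\lambda^*$ in Theorem \ref{reliability} cannot be increased. For
$\lambda>\lambda^*$, Theorem \ref{threshold}(ii) gives a bounded target with two
global solutions. Since $\eta_\ell\to0$, estimate \eqref{rel} fails for at least
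one of them. We make no claim about \eqref{rel} at $\lambda=\lambda^*$, or about
convergence rates.
\end{Remark}

\end{document}
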